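\documentclass{amsart}
\usepackage{amsthm,amssymb}
\usepackage[margin=2.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\tol}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Generalized Fej\'er monotone sequences and finitary regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pischke's quantitative convergence theorem for
generalized Fej\'er monotone sequences, under the original hypotheses and with
the original rate of metastability. Total boundedness enters only through a
lemma on decreasing sets, which does not mention the sequence: at one of
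boundedly many levels of accuracy, every approximate solution is close to a much
better one. A single approximate solution taken from the sequence then suffices,
and no subsequence has to be constructed. We also prove the corresponding
qualitative theorem directly.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the convergence of sequences that are Fej\'er monotone in a
generalized sense. In the classical case, the distance from $x_n$ to each point
of a solution set $F$ is nonincreasing in $n$. Such a sequence converges if it
contains arbitrarily good approximate solutions, the space is compact and $F$ is
suitably closed. Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} made this
quantitative by giving a rate of metastability (see \cite{Tao}), that is, a bound
on some $N$ for which the sequence is almost constant on $[N;N+g(N)]$, where $g$
is a prescribed function. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLAN}
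obtained rates of convergence by a much shorter argument when the problem is
\emph{regular}, meaning that good approximate solutions are uniformly close to
exact ones. There are by now localized \cite{KP}, continuous-time \cite{FP} and
stochastic \cite{NPP} extensions of this theory.

\medskip

Pischke \cite{Pis} extended both results to sequences for which distances are
measured by varying functions that need not be metrics, and for which only the
even terms are quasi-Fej\'er monotone. His main theorem is an explicit rate of
metastability \cite[Theorems 4.22 and 4.23]{Pis}, from which he deduces a
qualitative convergence theorem \cite[Theorem 5.7]{Pis}. Like the proof in
\cite{KP}, his proof follows the scheme of \cite[Theorem 5.1]{KLN}. One selects
iterates by a recursion of least-index searches, shows that each selected iterate
is accurate enough for all earlier ones, finds two of them that are close, and
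compares the selected indices with a second recursion that defines the rate.

\medskip

We show that the shorter argument for regular problems already covers the
totally bounded case. The proof has three steps:
\begin{enumerate}
\item In a decreasing chain of sets of approximate solutions, one of the first
few sets lies entirely near the next one (Lemma \ref{lem:reg}).
\item We take one iterate in that set, and a nearby point $p$ of the next set.
\item The Fej\'er inequalities at $p$ keep the sequence near $p$ for the required
time.
\end{enumerate}
This removes the least-index searches, the recursively selected subsequence and
the comparison of the two recursions. The rate obtained is exactly that of
\cite{Pis}. In Section \ref{sec:plain} we prove the qualitative theorem without
passing through metastability or uniform moduli of monotonicity. Neither proof
relies on any cited result.

\medskip

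The ingredients have the following origins. Lemma \ref{lem:reg} is a finitary
form of the classical fact that decreasing nonempty compact sets converge in the
Hausdorff metric (see e.g.\ \cite[Corollary 5.30]{Tuz}), and thus of the
regularity of compact problems \cite[Proposition 3.2]{KLAN}. Steps (2) and (3)
follow the pattern of \cite[Theorem 4.1]{KLAN}. The use of an approximate
solution in place of an exact one is taken from \cite{KLN}. The three estimates
in step (3), which correspond to three terms in the rate, are those of \cite{Pis}
in condensed form. Section \ref{sec:plain} adapts the usual cluster point
argument, as found in \cite[Proposition 4.3]{KLN} and \cite[Theorem 2.5]{KP}. Our
contribution is the reduction of the metastability theorem to
Lemma \ref{lem:reg}, which we have not seen elsewhere.

\section{Preliminaries: generalized (quasi-)Fej\'er monotone sequences}

The notions in this section are those of \cite{Pis}, which builds on \cite{KLN}.
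We write $\N=\{0,1,\dots\}$, $\Rp=[0,\infty)$, $[a;b]=[a,b]\cap\N$ and
\[
\tol{k}=\frac{1}{k+1},\qquad\text{so that}\qquad
\tol{2k+1}=\tfrac12\tol{k}\quad\text{and}\quad\tol{4k+3}=\tfrac14\tol{k}.
\]

\subsection{The setting}

We fix a metric space $(X,d)$, a sequence $(x_n)\subseteq X$ and subsets
$AF_0\supseteq AF_1\supseteq\cdots$ of $X$ with intersection $F$. We also fix
functions $\phi_n,\phi,\psi:X\times X\to\Rp$ and $G,H:\Rp\to\Rp$, a function
$f:\N\to\N$ with $f(n)\le n$, and errors $(\varepsilon_n)\subseteq\Rp$ with tails
$e_n=\sum_{i\ge n}\varepsilon_i$. (In \cite{Pis}, $f$ is also nondecreasing. We
will not need this.)

Throughout, $\alpha_G,\beta_H,A,\pi,\xi,\kappa:\N\to\N$ are assumed to satisfy
the following for all $k,n\in\N$, $a\in\Rp$ and $x,y\in X$:
\begin{enumerate}
\item[(M1)] $a\le\tol{\alpha_G(k)}$ implies $G(a)\le\tol{k}$, and
$H(a)\le\tol{\beta_H(k)}$ implies $a\le\tol{k}$;
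\item[(M2)] $\phi_n(x,y)\le\tol{A(k)}$ implies $\psi(x,y)\le\tol{k}$;
\item[(M3)] $n\ge\pi(k)$ implies $\phi_n(x,y)\le\phi(x,y)+\tol{k}$;
\item[(M4)] $e_{\xi(k)}\le\tol{k}$, and $n\ge\kappa(k)$ implies $f(n)\ge k$.
\end{enumerate}
Moduli as in (M1) exist exactly when $a_n\to0$ implies $G(a_n)\to0$ and
$H(a_n)\to0$ implies $a_n\to0$. Conditions (M2) and (M3) are written in
\cite{Pis} as ``$\psi\preceq^A\phi_n$'' and ``$\phi_n\nearrow\phi$ uniformly''.
Moduli as in (M4) exist exactly when $\sum\varepsilon_n<\infty$ and
$f(n)\to\infty$.

\subsection{Partial Fej\'er monotonicity and its moduli}

Once a point $p\in X$ is given, we abbreviate
\[
u_m=\phi_m(p,x_m).
\]
For $n,l\in\N$ and $t\ge0$, consider the following inequalities for the even and
the odd terms:
\begin{align}
H(u_{2(n+l)})&\le G(u_{2n})+\sum_{i=n}^{n+l-1}\varepsilon_i+t,
\tag{E}\label{eq:E}\\
H(u_{2(n+l)+1})&\le G(u_{2f(n)})+\sum_{i=f(n)}^{n+l}\varepsilon_i+t.
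\tag{O}\label{eq:O}
\end{align}

\begin{definition}[\cite{Pis}]
The sequence $(x_n)$ is \emph{partially quasi-Fej\'er monotone} if \eqref{eq:E}
and \eqref{eq:O} hold with $t=0$ for all $p\in F$ and all $n,l\in\N$.

A function $\chi:\N^3\to\N$ is a \emph{modulus of uniform quasi-Fej\'er
monotonicity} for $(x_{2n})$ if \eqref{eq:E} holds with $t=\tol{r}$ whenever
$p\in AF_{\chi(n,m,r)}$ and $l\le m$. A function $\zeta:\N^3\to\N$ is a
\emph{modulus of uniform quasi-$f$-monotonicity} for $(x_n)$ if \eqref{eq:O}
holds with $t=\tol{r}$ whenever $p\in AF_{\zeta(n,m,r)}$ and $l\le m$.
\end{definition}

We have dropped $(\phi_n)$, $G$ and $H$ from the names. For $\chi$ and $\zeta$,
\cite{Pis} asks for strict inequalities, which imply the ones above.

\subsection{The remaining moduli}

\begin{definition}[\cite{Ger,KLN,Pis}]
The following conditions are understood for all $k,n\in\N$ and $x,y,z\in X$.
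\begin{enumerate}
\item $\gamma$ is a \emph{modulus of total $\phi$-boundedness} for $X$ if for
every sequence $(y_i)\subseteq X$ there are $0\le i<j\le\gamma(k)$ with
$\phi(y_j,y_i)\le\tol{k}$.
\item $\Phi$ is a \emph{$\liminf$-bound} for $(x_{2f(n)})$ if
$x_{2f(m)}\in AF_k$ for some $m\in[n;\Phi(k,n)]$. As in \cite{Pis}, such bounds
are always taken to be nondecreasing in both arguments.
\item $\psi$ is \emph{uniformly weakly triangular} with modulus $\theta$ if
$\psi(y,x),\psi(y,z)\le\tol{\theta(k)}$ implies $\psi(x,z)\le\tol{k}$. It is
\emph{uniformly triangular} with modulus $\theta$ if the same premise implies
$d(x,z)\le\tol{k}$.
\item $F$ is \emph{uniformly $\psi$-closed} with moduli $\delta,\omega$ if
$x\in AF_{\delta(k)}$ and $\psi(x,y)\le\tol{\omega(k)}$ imply $y\in AF_k$.
\end{enumerate}
\end{definition}

\section{Rates of metastability from finitary regularity}

\subsection{A lemma on decreasing sets}

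\begin{lemma}[Finitary regularity]\label{lem:reg}
Let $\gamma$ be a modulus of total $\phi$-boundedness for $X$, let
$B_0\supseteq B_1\supseteq\cdots$ be nonempty subsets of $X$ and let $s\in\N$.
Then there is an $i<\gamma(s)$ such that
\[
\forall y\in B_i\ \exists p\in B_{i+1}\ \bigl(\phi(p,y)\le\tol{s}\bigr).
\]
\end{lemma}

\begin{proof}
Otherwise, for each $i<\gamma(s)$ there is a $y_i\in B_i$ with
$\phi(p,y_i)>\tol{s}$ for all $p\in B_{i+1}$. For $i\ge\gamma(s)$, take any
$y_i\in B_i$. If $i<j\le\gamma(s)$, then $y_j\in B_{i+1}$ and so
$\phi(y_j,y_i)>\tol{s}$. This contradicts the definition of $\gamma$.
\end{proof}

\subsection{The quantitative convergence theorem}

\begin{theorem}[{\cite[Theorems 4.22 and 4.23]{Pis}}]\label{thm:meta}
Assume \textup{(M1)--(M4)}, and let
\begin{enumerate}
\item $\gamma$ be a modulus of total $\phi$-boundedness for $X$,
\item $\chi$ be a modulus of uniform quasi-Fej\'er monotonicity for $(x_{2n})$,
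\item $\zeta$ be a modulus of uniform quasi-$f$-monotonicity for $(x_n)$,
\item $\Phi$ be a $\liminf$-bound for $(x_{2f(n)})$.
\end{enumerate}
If $\psi$ is uniformly weakly triangular with modulus $\theta$, then $(x_n)$ is
$\psi$-Cauchy, and for all $k\in\N$ and $g:\N\to\N$,
\[
\exists N\le\Psi(k,g)\ \forall m,m'\in[N;N+g(N)]\
\bigl(\psi(x_m,x_{m'})\le\tol{k}\bigr).
\]
If $\psi$ is uniformly triangular with modulus $\theta$, these conclusions hold
with $d$ in place of $\psi$.

The rate is $\Psi(k,g)=2b_{\gamma(s)}$, where
\begin{gather*}
c=\beta_H(A(\theta(k))),\qquad r=4c+3,\qquad c'=\beta_H(\alpha_G(r)),\qquad
s=2\max\{\alpha_G(r),\alpha_G(2c'+1)\}+1,\\
\hat k=\max\{\kappa(\xi(4c'+3)),\ \xi(2c+1),\ \kappa(\xi(2c+1)),\
\kappa(\pi(s))\},\\
\eta(n)=\max\{\chi(n,\floor{g(2n)/2},r),\ \zeta(n,\floor{g(2n)/2},r),\
\chi(f(n),n-f(n),4c'+3)\},\\
\eta^M(b)=\max_{n\le b}\eta(n),\qquad b_0=0,\qquad
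b_{i+1}=\Phi(\eta^M(b_i),\hat k).
\end{gather*}

Suppose in addition that $F$ is uniformly $\psi$-closed with moduli
$\delta,\omega$, and that the rate is computed with
$\max\{\theta(k),\omega(k)\}$ in place of $\theta(k)$ and
$\max\{\eta(n),\delta(k)\}$ in place of $\eta(n)$. Then $N$ can be chosen so that
also $x_m\in AF_k$ for all $m\in[N;N+g(N)]$.
\end{theorem}

The numbers $\gamma(s)$, $\eta(n)$ and $b_i$ are those called $P$, $\eta(n,r)$
and $\Psi_0(i,k,g)$ in \cite{Pis}.

\begin{proof}
The map $b\mapsto\Phi(\eta^M(b),\hat k)$ is nondecreasing and $b_0=0$, so
$b_0\le b_1\le\cdots$. Hence the sets $B_i=AF_{\eta^M(b_i)}$ decrease, and they
are nonempty by assumption (4). Take $i<\gamma(s)$ from Lemma \ref{lem:reg}, and
use $\Phi$ to pick $n\in[\hat k;b_{i+1}]$ with $x_{2f(n)}\in B_i$. Since
$n\le b_{i+1}$, we have $N:=2n\le\Psi(k,g)$ and $B_{i+1}\subseteq AF_{\eta(n)}$.
So the lemma provides a point
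\begin{equation}\label{eq:p}
p\in AF_{\eta(n)}\quad\text{with}\quad\phi(p,x_{2f(n)})\le\tol{s}.
\end{equation}

It remains to apply \eqref{eq:E} and \eqref{eq:O} at $p$. As $n\ge\hat k$, we
have $f(n)\ge\max\{\pi(s),\xi(2c+1),\xi(4c'+3)\}$. Thus (M3) gives
$u_{2f(n)}\le2\tol{s}=\min\{\tol{\alpha_G(r)},\tol{\alpha_G(2c'+1)}\}$, and by
(M1) and (M4),
\[
G(u_{2f(n)})\le\min\{\tfrac14\tol{c},\tfrac12\tol{c'}\},\qquad
e_n\le e_{f(n)}\le\min\{\tfrac12\tol{c},\tfrac14\tol{c'}\}.
\]
The last entry of $\eta(n)$ allows us to use \eqref{eq:E} from index $2f(n)$ to
index $2n$:
\begin{equation}\label{eq:bridge}
H(u_{2n})\le G(u_{2f(n)})+e_{f(n)}+\tfrac14\tol{c'}\le\tol{c'}.
\end{equation}
By (M1), $u_{2n}\le\tol{\alpha_G(r)}$ and so $G(u_{2n})\le\frac14\tol{c}$. The
other two entries now give, for $l\le\floor{g(2n)/2}$,
\begin{align*}
H(u_{2(n+l)})&\le G(u_{2n})+e_n+\tfrac14\tol{c}\le\tol{c},\\
H(u_{2(n+l)+1})&\le G(u_{2f(n)})+e_{f(n)}+\tfrac14\tol{c}\le\tol{c}.
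\end{align*}
These indices cover $[N;N+g(N)]$. As $c=\beta_H(A(\theta(k)))$, (M1) and (M2)
yield
\begin{equation}\label{eq:near}
\psi(p,x_m)\le\tol{\theta(k)}\quad\text{for all }m\in[N;N+g(N)].
\end{equation}
Weak triangularity, respectively triangularity, turns \eqref{eq:near} into the
claimed bound on $\psi(x_m,x_{m'})$, respectively $d(x_m,x_{m'})$. The Cauchy
property follows: if for some $k$ and every $N$ this bound failed for some
$m,m'\ge N$, then $g(N)=\max\{m,m'\}$ would contradict what we have shown.

For the last claim, the same argument applies to the enlarged $\theta$ and
$\eta$. Now \eqref{eq:p} gives $p\in AF_{\delta(k)}$ and \eqref{eq:near} gives
$\psi(p,x_m)\le\tol{\omega(k)}$, so $x_m\in AF_k$.
\end{proof}

\subsection{Special cases and variants}

\begin{remark}
The condition $n\ge\hat k$ served only to invoke (M3) and (M4). If $\phi_n=\phi$
for all $n$, the entry $\kappa(\pi(s))$ of $\hat k$ can therefore be omitted. If
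also $\varepsilon_n=0$ for all $n$, then $\hat k$, $\xi$ and $\kappa$ are not
needed at all. It then suffices to have a nondecreasing $\Phi:\N\to\N$ such that,
for each $k$, $x_{2f(n)}\in AF_k$ for some $n\le\Phi(k)$, and to put
$b_{i+1}=\Phi(\eta^M(b_i))$. This is \cite[Theorem 4.25]{Pis}.
\end{remark}

\begin{remark}
The estimate \eqref{eq:bridge} and the constant $c'$ are present only to
reproduce the rate of \cite{Pis}. One may instead take $s=2\alpha_G(r)+1$,
$\hat k=\max\{\kappa(\xi(2c+1)),\kappa(\pi(s))\}$ and
\[
\eta(n)=\max\{\chi(f(n),n-f(n)+\floor{g(2n)/2},r),\
\zeta(n,\floor{g(2n)/2},r)\}.
\]
Then \eqref{eq:E} and \eqref{eq:O} can both be started at index $2f(n)$, and the
three estimates become the single estimate
$H(u_m)\le G(u_{2f(n)})+e_{f(n)}+\frac14\tol{c}\le\tol{c}$ for
$m\in[N;N+g(N)]$. The resulting rate is simpler. It need not be smaller, because
$\chi$ is evaluated at different arguments.
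\end{remark}

\begin{remark}
Total boundedness was used only for the conclusion of Lemma \ref{lem:reg}, and it
was never applied to the iterates. So the proof also works when that conclusion
holds for other reasons. For example, let $X=K\times Y$ carry the maximum metric,
with $\phi=d$ and $AF_k=C_k\times Y$. Applying the lemma in $K$ and keeping the
second coordinate fixed shows that a modulus $\gamma$ for $K$ alone suffices,
whatever the metric space $Y$.

Similarly, suppose that the problem is regular: for all $s$ and all
$y\in AF_{\rho(s)}$ there is a $p\in F$ with $\phi(p,y)\le\tol{s}$. Then one
$n\in[\hat k;\Phi(\rho(s),\hat k)]$ and one $p$ satisfy \eqref{eq:p} for all $g$
at once, so $2\Phi(\rho(s),\hat k)$ is a Cauchy rate. Up to notation and
constants, this is the argument of \cite[Theorem 6.4]{Pis}. Thus the rates of
metastability and the rates of convergence differ only in how $p$ is found.
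\end{remark}

\begin{remark}[For logicians]
For $\phi=d$, Lemma \ref{lem:reg} expresses the metastability of the sequence of
sets $(AF_k)$ in the Hausdorff distance. It comes with an explicit bound, whereas
a modulus of regularity need not be computable even for a computable problem on a
compact space (see \cite{KLAN,Koh}).
\end{remark}

\section{Consistent distances and convergence in the metric}\label{sec:plain}

\begin{definition}[\cite{KLN,Pis}]
The set $F$ is \emph{explicitly closed} if
$\bigcap_k\overline{AF_k}\subseteq F$. A sequence has \emph{approximate
$F$-points} if it visits every $AF_k$, and it has the \emph{$\liminf$-property}
if it visits every $AF_k$ infinitely often. A function
$\sigma:X\times X\to\Rp$ is \emph{uniformly consistent} if there are
$\lambda,\Lambda:\N\to\N$ such that, for all $k$, $x$ and $y$,
\[
\sigma(x,y)\le\tol{\lambda(k)}\ \Rightarrow\ d(x,y)\le\tol{k}
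\qquad\text{and}\qquad
d(x,y)\le\tol{\Lambda(k)}\ \Rightarrow\ \sigma(x,y)\le\tol{k}.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 5.7]{Pis}}]\label{thm:plain}
Assume \textup{(M1)--(M4)}. Let $X$ be compact and $F$ explicitly closed, and
suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\phi$ and $\psi$ are uniformly consistent;
\item[(b)] $\phi$ and $\psi$ are continuous in their right arguments and vanish
exactly on the diagonal.
\end{enumerate}
If $(x_n)$ is partially quasi-Fej\'er monotone and $(x_{2f(n)})$ has the
$\liminf$-property, then $(x_n)$ converges to a point of $F$. When $\phi_n=\phi$
and $\varepsilon_n=0$ for all $n$, approximate $F$-points can replace the
$\liminf$-property.
\end{theorem}

\begin{proof}
For every $p\in X$ and every sequence $(y_j)\subseteq X$, we have
\begin{equation}\label{eq:cons}
y_j\to p\ \Rightarrow\ \phi(p,y_j)\to0
\qquad\text{and}\qquad
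\psi(p,y_j)\to0\ \Rightarrow\ y_j\to p.
\end{equation}
This is immediate in case (a). In case (b), the first implication is continuity.
The second holds because $X$ is compact and every cluster point $y$ of $(y_j)$
satisfies $\psi(p,y)=0$.

Choose $n_j\ge j$ with $x_{2f(n_j)}\in AF_j$. Passing to a subsequence preserves
both conditions, so we may assume that $x_{2f(n_j)}$ converges to some $p$. By
explicit closedness, $p\in F$. Inequality \eqref{eq:E} started at index
$2f(n_j)$ for even $m$, and inequality \eqref{eq:O} for odd $m$, give
\[
\sup_{m\ge2n_j}H(u_m)\le G(u_{2f(n_j)})+e_{f(n_j)}.
\]
Since $f(n_j)\to\infty$, \eqref{eq:cons} and (M3) imply $u_{2f(n_j)}\to0$. So the
right-hand side tends to $0$ by (M1) and (M4), and hence $H(u_m)\to0$. Now (M1),
(M2) and \eqref{eq:cons} give in turn $u_m\to0$, $\psi(p,x_m)\to0$ and
$x_m\to p$.

The condition $n_j\ge j$ was used only for (M3) and (M4). It can be dropped when
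$\phi_n=\phi$ and $\varepsilon_n=0$ for all $n$.
\end{proof}

\begin{remark}
The statement in \cite{Pis} also assumes that $\phi$ and $\psi$ are continuous in
their left arguments. Its proof obtains $\chi$ and $\zeta$ by compactness
arguments that are formulated there under continuity assumptions on $G$, $H$ and
the $\phi_n$. The direct proof needs none of these assumptions.
\end{remark}

\begin{thebibliography}{99}

\bibitem{FP}
A.~Freund and N.~Pischke.
Effective rates for continuous-time quasi-Fej\'er monotone dynamical systems.
arXiv:2603.23708, 2026.

\bibitem{Ger}
P.~Gerhardy.
Proof mining in topological dynamics.
\emph{Notre Dame Journal of Formal Logic}, 49:431--446, 2008.

\bibitem{Koh}
U.~Kohlenbach.
On the computational content of moduli of regularity and their logical strength.
arXiv:2603.04016, 2026.

\bibitem{KLN}
U.~Kohlenbach, L.~Leu\c{s}tean, and A.~Nicolae.
Quantitative results on Fej\'er monotone sequences.
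\emph{Communications in Contemporary Mathematics}, 20(2), 42pp., 2018.

\bibitem{KLAN}
U.~Kohlenbach, G.~L\'opez-Acedo, and A.~Nicolae.
Moduli of regularity and rates of convergence for Fej\'er monotone sequences.
\emph{Israel Journal of Mathematics}, 232:261--297, 2019.

\bibitem{KP}
U.~Kohlenbach and P.~Pinto.
Fej\'er monotone sequences revisited.
arXiv:2310.06528, 2023.

\bibitem{NPP}
M.~Neri, N.~Pischke, and T.~Powell.
Generalized fluctuation bounds for stochastic algorithms in the presence of
compactness.
arXiv:2602.22741, 2026.

\bibitem{Pis}
N.~Pischke.
Generalized Fej\'er monotone sequences and their finitary content.
arXiv:2312.01852, 2023. Theorem numbers refer to the revised arXiv version.

\bibitem{Tao}
T.~Tao.
Soft analysis, hard analysis, and the finite convergence principle.
In \emph{Structure and Randomness: Pages from Year One of a Mathematical Blog}.
American Mathematical Society, 2008.

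\bibitem{Tuz}
A.~A. Tuzhilin.
Lectures on Hausdorff and Gromov--Hausdorff distance geometry.
arXiv:2012.00756, 2020.

\end{thebibliography}

\end{document}
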